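\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{notations}{Notation}

\title{The optimal Monte-Carlo cost of the expected worst of many stress tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alfonsi, Cherchali and Infante Acevedo showed that the expected maximum of $P$ conditional expectations can be computed with precision $\varepsilon$ at cost $O(\varepsilon^{-2})$, assuming moments of order $2+\eta$ and a negative moment for the gaps between these conditional expectations. We reach this cost without bias, with second moments only and with a logarithmic moment of the gap. We then determine the optimal cost under every margin condition. Suppose that the conditional variances are at most one, and that the two largest conditional expectations are closer than $u$ with probability at most $F(u)$. The best possible cost of a black-box nested simulation is then, up to absolute constants,
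$$\varepsilon^{-2}\,\log P\,\Big(1+\int_\varepsilon^{1/4}\frac{F(u)}{u\sqrt{\log(1/u)}}\,du\Big)^2 .$$
In particular, the rate $\varepsilon^{-2}$ is attainable if and only if this integral converges at zero.
\end{abstract}

\section{Introduction}

An insurer who projects its Solvency Capital Requirement (SCR) to a future date has to average, over the market scenarios up to that date, the worst loss produced by a list of shocks. Each loss is itself a conditional expectation that must be simulated. The same structure appears in the expected value of partial information in decision theory.

Formally, let $X$ take values in a measurable space, let $Y$ take values in $\R^P$ with $P\ge2$, and let $\phi$ be a real measurable function. The quantity to compute is
\begin{equation}\label{def_I}
I=\E[\phi(X)M_X],\qquad M_X=\max_{1\le p\le P}\E[Y^p|X].
\end{equation}
Our standing assumptions are:
\begin{itemize}
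\item[(A.1)] $Y$ and $\phi(X)$ are square integrable,
\item[(A.2)] $V=\V(\phi(X)M_X)<\infty$.
\end{itemize}
A \emph{black-box method} has two operations, each of unit cost. It can draw a new scenario $X$, of which it sees only $\phi(X)$. It can also draw a new inner sample of the vector $Y$ for any scenario already drawn. Its decisions may be randomized and may depend on all past observations. Arithmetic is not counted. This covers the nested and multilevel Monte-Carlo (MLMC~\cite{Giles}) estimators, adaptive or not. It leaves out regression methods, which rely on some regularity in $X$.

With finite variances alone, MLMC gives a mean-square error (MSE) of $\varepsilon^2$ at cost $O(\varepsilon^{-2}\log^2\varepsilon)$, see~\cite{GiGo,ACI}. Antithetic MLMC removes the logarithms when near ties are polynomially rare and moments of order larger than two exist. Results of this type are due to Bujok et al.~\cite{BHR}, Giles and Goda~\cite{GiGo}, Hironaka et al.~\cite{HGGT} and Haji-Ali and Spence~\cite{HS}. For the positive part, Liang et al.~\cite{Liang} analyse an unbiased version under fourth moments and a smooth density. Our starting point is the main theorem of Alfonsi, Cherchali and Infante Acevedo~\cite[Theorem~4]{ACI}. It gives the cost $O(\varepsilon^{-2})$ for~\eqref{def_I} when there are no ties and, besides other integrability conditions,
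\begin{equation}\label{ACI_cond}
\E\left[\frac{D_{2+\eta}(X)\,\phi^2(X)}{\big|\E[Y^p|X]-\max_{q<p}\E[Y^q|X]\big|^{\eta}}\right]<\infty,\qquad p=2,\dots,P,
\end{equation}
for some $\eta\in(0,1]$. Here $D_{2+\eta}(X)$ is the centred conditional moment of order $2+\eta$, which we read as the largest one over the coordinates. The variance bound behind that theorem carries a factor of order $2^P$.

Recent works address the worst case over all laws, for a scalar conditional expectation. According to the account in~\cite{Nguyen}, Dewasurendra~\cite{Dew1,Dew2} proves matching upper and lower bounds for an outer function with a kink, with and without adaptive sampling. Nguyen~\cite{Nguyen} studies how the worst-case cost depends on the curvature of a convex outer function. To our knowledge, two questions remain open: how rare must near ties be for the cost $\varepsilon^{-2}$ to be possible, and how does the optimal cost depend on $P$?

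We make two contributions. The first one, Theorem~\ref{thm_free}, obtains the conclusion of~\cite[Theorem~4]{ACI} under strictly weaker assumptions. Its estimator is unbiased, needs only second moments and a logarithmic moment of the gap, and has a cost proportional to $\log P$. The second and main one, Theorems~\ref{thm_adapt} and~\ref{thm_opt}, answers both questions when a bound on the conditional variances is known. The critical quantity is the expectation of the \emph{square root of the logarithm} of the inverse gap. The upper and lower bounds match simultaneously in $\varepsilon$, in $P$ and in the margin function. The case $P=2$ without margin condition corresponds to the kink problem of~\cite{Dew1,Dew2}, and we claim no novelty for it.

Several ingredients are borrowed. Random truncation of a telescoping sum follows Rhee and Glynn~\cite{RG} and Blanchet and Glynn~\cite{BG}. Selecting an index on one sample and evaluating it on another is classical, see~\cite{vH}. So are the median of means~\cite{NY}, exponential weights~\cite{CBL} and Catoni's truncation~\cite{Catoni}. Adaptive inner sampling appears in~\cite{BDM,GHA}, and screening by pilot samples of doubling size in~\cite{Nguyen}. The lower bound follows the pattern of~\cite{Dew2,Nguyen}: it mixes centred drifts of many sizes and reduces the problem to one scenario, as Lee and Valiant~\cite{LV} do. The new tools are a selection rule whose normalized squared errors above the noise level add up to $O(\log P)$ over \emph{all} levels (Lemma~\ref{lem_select}), level weights that are optimal for all margins at once, and an information bound at stopping times in dimension $P$ (Lemma~\ref{lem_info}).

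Section~\ref{Sec_Math} contains the estimators and the theorems. Section~\ref{Sec_SCR} comments on the SCR. The lemmas are proved in Appendix~\ref{App}.

\section{Mathematical analysis of the cost of estimating $I$}\label{Sec_Math}

\begin{notations}\leavevmode
\begin{itemize}
\item We write $E^p_X=\E[Y^p|X]$, $\Delta^p=M_X-E^p_X$, $\sigma^2(X)=\max_p\V(Y^p|X)$ and $\lambda=\lceil\log P\rceil\le2\log P$.
\item The \emph{gap} of a vector is its largest coordinate minus its second largest one. We denote by $\Gamma_X$ the gap of $E_X=(E^p_X)_p$. It vanishes in case of a tie at the maximum.
\item For $l\ge0$, we set $n_l=\lambda4^l$ and $\beta_l=\sqrt{n_l}$.
\item $\widetilde E_l$ is the coordinatewise median of $2\lambda+3$ independent averages of $32\cdot4^l$ inner samples. It costs at most $160n_l$, and its error is $d_l=\|\widetilde E_l-E_X\|_\infty$.
\item $C$ and $c$ are positive absolute constants that may change from line to line.
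\end{itemize}
\end{notations}
\noindent We check in Appendix~\ref{App_prelim} that
\begin{equation}\label{mom}
\E[d_l^4|X]\le C\sigma^4(X)16^{-l},\qquad\text{and}\qquad \Pb(d_l>1|X)\le10^{-3}\ \text{ if }\sigma(X)\le1,\ l\ge1 .
\end{equation}

\subsection{A multilevel estimator based on selection}

Given a scenario $X$, we use inner samples to build indices $a_0,a_1,\ldots\in\{1,\dots,P\}$ and weights with $w_0=1$ and $0<w_l\le w_{l-1}/4$. The index $a_l$ is the guess of the maximizer at level $l$, and $a_0$ always maximizes $\widetilde E_0$. The weight $w_l$ is known at the end of level $l-1$. Let $Y_0$ be a fresh inner sample, let $\widehat D_l$ be the average of $Y^{a_l}-Y^{a_{l-1}}$ over $n_l$ fresh inner samples, and let $U$ be an independent uniform variable on $(0,1)$. For $L\in\N^*\cup\{\infty\}$, we define
\begin{equation}\label{def_xi}
\xi_L=Y_0^{a_0}+\sum_{l=1}^L\frac{\one_{U\le w_l}}{w_l}\widehat D_l .
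\end{equation}
All levels are defined for the analysis, but only the finitely many with $U\le w_l$ are simulated. The estimator $\widehat I_{J,L}$ is the average of $J$ independent copies of $\phi(X)\xi_L$. Its variance satisfies
\begin{equation}\label{var_I}
J\,\V(\widehat I_{J,L})\le2V+2\E[\phi^2(X)(\xi_L-M_X)^2].
\end{equation}

\begin{theorem}\label{thm_free}
Let $\alpha\in(0,1]$ and assume that
$$A=\E\left[\phi^2(X)\sigma^2(X)\log^{2+\alpha}\left(e+\frac{\sigma(X)}{\Gamma_X}\right)\right]<\infty,$$
the integrand being zero when $\phi(X)\sigma(X)=0$. Let $a_l$ maximize $\widetilde E_l$, and let $w_l=4^{-l}l^{-1-\alpha}$ for $l\ge1$. Then $\widehat I_{J,\infty}$ is unbiased, its variance is at most $(2V+CA)/J$, and its expected cost is at most $CJ\lambda/\alpha$. Thus, an MSE of $\varepsilon^2$ costs $O(\varepsilon^{-2}\log P)$.
\end{theorem}

\begin{remark}
The assumptions of~\cite[Theorem~4]{ACI} imply $A<\infty$. Indeed, they include $\E[\phi^2\sigma^2]<\infty$. Moreover, $\Gamma_X$ is one of the differences in~\eqref{ACI_cond} and $\sigma^{2+\eta}\le D_{2+\eta}$, so that $\E[\phi^2\sigma^2(\sigma/\Gamma_X)^\eta]<\infty$.
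\end{remark}

The proof rests on the following lemma, established in Appendix~\ref{App_prelim}.

\begin{lemma}\label{lem_tele}
For finite $L$, we have $\E[\xi_L|X]=M_X-\E[\Delta^{a_L}|X]$. For every $L\le\infty$,
\begin{equation}\label{second_mom}
\E[(\xi_L-M_X)^2|X]\le C\sigma^2(X)+C\sum_{l=1}^L\E\left[\frac1{w_l}\Big((\Delta^{a_l}-\Delta^{a_{l-1}})^2+\frac{\sigma^2(X)}{n_l}\one_{a_l\ne a_{l-1}}\Big)\Big|X\right].
\end{equation}
If this series converges and $\E[\Delta^{a_l}|X]\to0$, then $\E[\xi_\infty|X]=M_X$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_free}]
The expected cost per scenario is at most $C\sum_{l\ge0}w_ln_l\le C\lambda/\alpha$. We now work given $X$. If $\phi\sigma=0$, then $\phi\xi_\infty=\phi M_X$. Otherwise $\Gamma_X>0$ almost surely, and we set $R=\sigma/\Gamma_X$. We have $\Delta^{a_l}\le2d_l$, and therefore $\one_{\Delta^{a_l}>0}\le\min(1,4d_l^2/\Gamma_X^2)$. By~\eqref{mom},
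$$\E\big[(\Delta^{a_l})^2+\sigma^24^{-l}\one_{\Delta^{a_l}>0}\big|X\big]\le C\sigma^24^{-l}\min(1,R^24^{-l}).$$
Since the maximizer is unique, $a_l\ne a_{l-1}$ implies $\Delta^{a_l}>0$ or $\Delta^{a_{l-1}}>0$. The series in~\eqref{second_mom} is then at most
$$C\sigma^2\sum_{l\ge1}l^{1+\alpha}\min(1,R^24^{-l})\le C\sigma^2\log^{2+\alpha}(e+R).$$
Lemma~\ref{lem_tele} and~\eqref{var_I} conclude the proof.
\end{proof}

\begin{remark}
A deterministic cost, as in~\cite{ACI}, is also possible. Take $J=\lceil\varepsilon^{-2}\rceil$ and $L=\lceil\log_2(1/\varepsilon)\rceil$. Add up the average of $J$ copies of $\phi(X)Y_0^{a_0}$ and, for each $l\le L$, the average of $\lceil Jw_l\rceil$ copies of $\phi(X)\widehat D_l$, all independent. The same bounds give an MSE in $O(\varepsilon^2)$ at cost $O(\varepsilon^{-2}\log P)$.
\end{remark}

\subsection{The adaptive multilevel estimator}\label{Subsec_adapt}

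From now on, we assume $\sigma(X)\le1$. Near a tie, the indices of Theorem~\ref{thm_free} may change at every level, and each change adds variance. We now keep the current index until a challenger is shown to be better. We also reduce the weights once the gap has become visible.

Let $\psi(z)=\max(-1,\min(z,1))$, let $\bar\jmath$ be the least integer with $4^{\bar\jmath}\ge\lambda$, and let $m_l=\max(3,\lceil\log_2(l/\lambda)\rceil)$. Level $l\ge1$ has four steps, each with its own fresh samples.
\begin{enumerate}
\item \emph{Candidates.} Compute $\widetilde E_l$ and draw further samples $Y_1,\dots,Y_{n_l}$. For $j=0,\dots,\bar\jmath$, draw an index $b^j$, equal to $p$ with probability proportional to
$$Q^j_p=\exp\Big(\beta_{l+j}\widetilde E^p_l+\sum_{k=1}^{n_l}\psi\big(2^j(Y^p_k-\widetilde E^p_l)/\beta_l\big)\Big).$$
\item \emph{Challenger.} Let $\bar Y$ be an average of $n_l$ samples. Set $b_l=b^{\hat\jmath}$, where $\hat\jmath$ maximizes $\beta_l\bar Y^{b^j}-200\cdot2^j$.
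\item \emph{Duel.} For $i=1,\dots,m_l$, average $Y^{b_l}-Y^{a_{l-1}}$ over $2^{i+2}n_l$ new samples, and stop as soon as an average is at most $2/\beta_l$. If all $m_l$ averages exceed $2/\beta_l$, the duel is won and $a_l=b_l$. Otherwise $a_l=a_{l-1}$.
\item \emph{Gap test.} Compute a new copy of $\widetilde E_l$. Set $\chi_l=1$ if its gap exceeds $2^{-l/2}$, and $\chi_l=0$ otherwise.
\end{enumerate}
The weights are
\begin{equation}\label{weights}
w_l=4^{-l}\,l^{-1/2}\,2^{-\Theta_l},\qquad\Theta_l=\chi_1+\dots+\chi_{l-1}.
\end{equation}
Given $X$, they are independent of Steps 1 to 3. The difficulty of a scenario is measured by
$$\ell_X=\inf\{l\in\N^*:2^{-l}\le\Gamma_X\}\in\N^*\cup\{\infty\}.$$

\begin{theorem}\label{thm_adapt}
Assume $\sigma(X)\le1$ and let $L\le\infty$. On $\{\ell_X\wedge L<\infty\}$, the adaptive estimator satisfies
$$\big|\E[\xi_L|X]-M_X\big|\le C2^{-L},\qquad\E[(\xi_L-M_X)^2|X]\le C\sqrt{\ell_X\wedge L},\qquad\E[\mathrm{cost}(\xi_L)|X]\le C\lambda\sqrt{\ell_X\wedge L}.$$
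In particular, if
$$\E\Big[(1+\phi^2(X))\sqrt{\log(e+1/\Gamma_X)}\Big]<\infty,$$
then $\widehat I_{J,\infty}$ is unbiased and reaches an MSE of $\varepsilon^2$ at expected cost $O(\varepsilon^{-2}\log P)$.
\end{theorem}

\begin{remark}
If $\sigma(X)\le\bar\sigma(X)$ for a computable function $\bar\sigma>0$, one applies the conditional bounds to $Y/\bar\sigma(X)$ and replaces $\phi$ by $\phi\bar\sigma$. Theorem~\ref{thm_free} needs no such knowledge.
\end{remark}

We introduce the normalized error of the current index, the normalized gain of the challenger and the event of a change:
$$x_l=\beta_l\Delta^{a_{l-1}},\qquad g_l=x_l-\beta_l\Delta^{b_l}\le x_l,\qquad A_l=\{a_l\ne a_{l-1}\}.$$
A duel with $b_l=a_{l-1}$ is always lost. Hence $A_l$ is the event that the duel is won, and $x_{l+1}=2(x_l-g_l\one_{A_l})$. Given $(X,a_{l-1},b_l)$, the $i$-th average of the duel, multiplied by $\beta_l$, has mean $g_l$ and variance at most $2^{-i}$. With $\rho_l=2^{-m_l(m_l+1)/2}$, Chebyshev's inequality gives
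\begin{equation}\label{duel}
\Pb(A_l|X,a_{l-1},b_l)\le\frac{\rho_l}{(2-g_l)^{6}}\ \text{ if }g_l\le1,\qquad
\Pb(A_l^c|X,a_{l-1},b_l)\le\frac1{(g_l-2)^{2}}\ \text{ if }g_l>2 .
\end{equation}
We have $\rho_l\le C16^{-m_l}\le C\min(1,\lambda/l)^4$, so that $\sum_l\rho_l\le C\lambda$. A duel never costs more than $2^{m_l+3}n_l\le Cn_l(1+l/\lambda)$. If $g_l\le1$, it reaches round $i$ with probability at most $2^{-i(i-1)/2}$, and its expected cost is at most $Cn_l$. The cost $K_l$ of level $l$, including $\widehat D_l$, therefore satisfies
\begin{equation}\label{level_cost}
\E[K_l|X]\le C4^l(\lambda+l\,z_l),\qquad\text{where }z_l=\E[x_l^2\one_{x_l>1}|X].
\end{equation}

The next lemma, proved in Appendix~\ref{App_adapt}, is the core of the upper bound. Let $\Gamma^+_X$ be the smallest nonzero $\Delta^p$, or $+\infty$ if there is none. Let $\ell^+_X\le\ell_X$ be defined from $\Gamma_X^+$ as $\ell_X$ is from $\Gamma_X$.

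\begin{lemma}\label{lem_select}
We have $\sum_{l\ge1}z_l\le C\lambda$, and $\E[x_l^2|X]\le C\lambda\,8^{-(l-\ell^+_X)_+}$ for all $l\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_adapt}]
All expectations are conditional on $X$, and we write $\ell=\ell_X$. By Lemma~\ref{lem_select}, $\E[\Delta^{a_l}]=\E[x_{l+1}]/\beta_{l+1}\le C2^{-l}$, which bounds the bias for finite $L$.

We next study the weights. The gap of $\widetilde E_k$ differs from $\Gamma_X$ by at most $2d_k$. If $k<\ell$, then $\Gamma_X<2^{-k}$, and $\chi_k=1$ forces $d_k\ge2^{-k/2}/8$. If $k\ge2\ell+2$, then $\Gamma_X\ge2\cdot2^{-k/2}$, and $\chi_k=0$ forces the same inequality. By~\eqref{mom}, its probability is at most $C2^{-k}$. Since the $\chi_k$ are independent and $\prod_k(1+C2^{-k})<\infty$, we get
\begin{equation}\label{flags}
\E[2^{\Theta_l}]\le C2^{(l-\ell)_+},\qquad\E[2^{-\Theta_l}]\le C2^{-(l-2\ell)_+}.
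\end{equation}

Let $s_l=\E[(1+g_l^2)\one_{A_l}]$. If $g_l\le1$, then $1+g_l^2\le2(2-g_l)^2$. If $g_l>1$, then $1+g_l^2\le2x_l^2\one_{x_l>1}$. Thus~\eqref{duel} gives
\begin{equation}\label{s_bound}
s_l\le2\rho_l+2z_l .
\end{equation}
For $l\ge\ell$, a change involves an index $p$ with $\beta_l\Delta^p\ge\beta_l\Gamma_X\ge1$. On $A_l$, both $1$ and $|g_l|$ are then at most $\max(x_l,x_{l+1})$, whence $s_l\le2\E[x_l^2+x_{l+1}^2]$. By Lemma~\ref{lem_select}, the sequence $s_l+z_l$ has a sum at most $C\lambda$, and it is at most $C\lambda8^{-(l-\ell)}$ for $l\ge\ell$. Splitting the sum at $\ell$, we obtain
\begin{equation}\label{key_sum}
\sum_{l=1}^L\sqrt l\,2^{(l-\ell)_+}(s_l+z_l)\le C\lambda\sqrt{\ell\wedge L}.
\end{equation}
By independence, the $l$-th term of~\eqref{second_mom} is at most $\lambda^{-1}\sqrt l\,\E[2^{\Theta_l}]s_l$. Then~\eqref{flags} and~\eqref{key_sum} give the bound on the second moment, and Lemma~\ref{lem_tele} gives the absence of bias for $L=\infty$. By~\eqref{level_cost}, \eqref{flags} and~\eqref{key_sum}, the expected cost is at most
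$$C\lambda+\sum_{l=1}^L\E[w_l]\E[K_l]\le C\lambda+C\lambda\sum_{l=1}^L\frac{2^{-(l-2\ell)_+}}{\sqrt l}+C\sum_{l=1}^L\sqrt l\,z_l\le C\lambda\sqrt{\ell\wedge L}.$$
The last claim follows from~\eqref{var_I} and $\ell_X\le C\log(e+1/\Gamma_X)$.
\end{proof}

With other weights, the same indices also handle exact ties of positive probability, which~\cite[Theorem~4]{ACI} excludes.

\begin{proposition}\label{prop_ties}
Assume $\sigma(X)\le1$ and $\E[\phi^2(X)\log^{1+\alpha}(e+1/\Gamma^+_X)]<\infty$ for some $\alpha\in(0,1]$. Replace~\eqref{weights} by $w_l=4^{-l}l^{-1-\alpha}$. Then $\widehat I_{J,\infty}$ is unbiased and, for fixed $P$, reaches an MSE of $\varepsilon^2$ at expected cost $O(\varepsilon^{-2})$.
\end{proposition}
\begin{proof}
By~\eqref{level_cost} and Lemma~\ref{lem_select}, the expected cost per scenario is at most $C\lambda/\alpha$. By~\eqref{s_bound}, the series in~\eqref{second_mom} is at most $2\lambda^{-1}\sum_ll^{1+\alpha}(\rho_l+z_l)\le C\lambda^{1+\alpha}+C(\ell_X^+)^{1+\alpha}$. We conclude with Lemma~\ref{lem_tele} and~\eqref{var_I}.
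\end{proof}
\noindent This applies to the third test case of~\cite[Section~4.1]{GiGo}, for which that paper guarantees only $O(\varepsilon^{-2}\log^2\varepsilon)$.

\subsection{The optimal cost}

Let $F:(0,1/4]\to[0,1]$ be nondecreasing. We denote by $\mathcal M(P,F)$ the class of models such that
$$|\phi|\le1,\qquad\sigma(X)\le1,\qquad V\le1,\qquad\Pb(\Gamma_X<u)\le F(u)\ \text{ for all }u\in(0,1/4].$$
Let $\mathcal N(\varepsilon,P,F)$ be the infimum of the numbers $N$ for which some black-box method has an MSE at most $\varepsilon^2$ and an expected cost at most $N$ on every model of this class.

\begin{theorem}\label{thm_opt}
There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $P\ge2$, all $F$ and all $\varepsilon\le\varepsilon_0$,
$$c\,\frac{\log P}{\varepsilon^2}\Lambda_F(\varepsilon)^2\le\mathcal N(\varepsilon,P,F)\le C\,\frac{\log P}{\varepsilon^2}\Lambda_F(\varepsilon)^2,\qquad\Lambda_F(\varepsilon)=1+\int_\varepsilon^{1/4}\frac{F(u)\,du}{u\sqrt{\log(1/u)}}.$$
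The upper bound is attained by the adaptive estimator $\widehat I_{J,L}$, in which only $J$ depends on $F$. The lower bound already holds for $\phi\equiv1$ and standard Gaussian inner noise.
\end{theorem}

\begin{remark}
The cost $O(\varepsilon^{-2})$ is possible on $\mathcal M(P,F)$ if and only if $\Lambda_F(0)<\infty$. By Theorem~\ref{thm_adapt}, this is also the exact condition for the existence of an unbiased estimator with uniformly bounded variance and expected cost. For $F(u)=\log^{-s}(1/u)$, the factor $\Lambda_F(\varepsilon)^2$ is of order
$$\log^{1-2s}(1/\varepsilon)\ \text{ if }0\le s<\tfrac12,\qquad(\log\log(1/\varepsilon))^2\ \text{ if }s=\tfrac12,\qquad1\ \text{ if }s>\tfrac12 .$$
In comparison, for $\phi\equiv1$ and unit variances, condition~\eqref{ACI_cond} forces $\Pb(\Gamma_X<u)=O(u^\eta)$.
\end{remark}

For the lower bound, let $W$ be a standard Brownian motion in $\R^P$ under a probability $\Pb_\star$. Let $(\mathbf e_p)$ be the canonical basis, $\mathbf u=P^{-1}\sum_p\mathbf e_p$ and $v_p=\mathbf e_p-\mathbf u$. For $\delta>0$, the martingale
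$$Z^\delta_t=\frac1P\sum_{p=1}^P\exp\Big(\delta\,v_p\cdot W_t-\frac{\delta^2|v_p|^2t}2\Big)$$
is the likelihood ratio of a drift $\delta v_p$ with $p$ uniform. The next lemma is proved in Appendix~\ref{App_info}.

\begin{lemma}\label{lem_info}
For every bounded stopping time $T$, we have $\E_\star\big[(\sqrt{Z^\delta_T}-1)^2\big]\le C\,\E_\star\big[\min(1,\delta^2T/\lambda)^2\big]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_opt}]
\emph{Upper bound.} Take $L=\lceil\log_2(1/\varepsilon)\rceil+L_0$, where the absolute constant $L_0$ makes the bias at most $\varepsilon/2$. We have $\E[\sqrt{\ell_X\wedge L}]\le\sum_{l\le L}l^{-1/2}\Pb(\ell_X\ge l)$. For $l\ge4$,
$$\frac{\Pb(\ell_X\ge l)}{\sqrt l}\le\frac{F(2^{1-l})}{\sqrt l}\le C\int_{2^{1-l}}^{2^{2-l}}\frac{F(u)\,du}{u\sqrt{\log(1/u)}}.$$
All but at most $L_0$ of these intervals lie in $[\varepsilon,1/4]$, so that $\E[\sqrt{\ell_X\wedge L}]\le C\Lambda_F(\varepsilon)$. Theorem~\ref{thm_adapt} and~\eqref{var_I} give the claim with $J=\lceil C\Lambda_F(\varepsilon)\varepsilon^{-2}\rceil$.

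\emph{Two models.} Let $\gamma_k=4^{-2^k}$, and let $\bar k\ge0$ be the largest integer with $\gamma_{\bar k}\ge\sqrt\varepsilon$. Let $\kappa\in\{0,\dots,\bar k\}$ be a random variable with $\Pb(\kappa\ge k)=F(\gamma_k)$ for $1\le k\le\bar k$. The interval $[\gamma_{k+1},\gamma_k]$ contributes at most $2^{k/2}F(\gamma_k)$ to $\Lambda_F$, and $\gamma_{\bar k+2}<\varepsilon$. Since $F$ is nondecreasing and at most one, it follows that
$$\Lambda:=\E[2^{\kappa/2}]=1+(1-2^{-1/2})\sum_{k=1}^{\bar k}2^{k/2}F(\gamma_k)\ge c\Lambda_F(\varepsilon).$$
Set $\tau=64\varepsilon/\Lambda$. Given $\kappa=k$, let $B=2^k$, let $\delta$ range over $\{1,4^{-1},\dots,4^{1-B}\}$, and put $t_\delta=\tau\sqrt B/\delta$. We have $t_\delta\le64\sqrt{\varepsilon\log(1/\varepsilon)}\le1/2$ if $\varepsilon_0$ is small enough.

In model $i\in\{0,1\}$, a scenario is a pair $X=(\kappa,E_X)$, drawn as follows given $\kappa=k$. For each $\delta$, with probability $(1+it_\delta)/(2B)$, we take $E_X=\gamma_k\mathbf e_1+\delta v_p$ with $p$ uniform. With the remaining probability, we take $E_X=\gamma_k\mathbf e_1$. We set $\phi\equiv1$, and $Y-E_X$ is standard Gaussian given $X$.

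Since $\delta\ge4\gamma_k$, we have $\Gamma_X\ge\gamma_\kappa$. Hence $\Pb(\Gamma_X<u)\le\Pb(\gamma_\kappa<u)\le F(u)$ for $u\le1/4$. Also $M_X\in[0,5/4]$, so both models belong to $\mathcal M(P,F)$. Adding $\delta v_p$ raises the maximum by at least $\delta/2-\gamma_k\ge\delta/4$. The two values of $I$ thus satisfy
$$I_1-I_0\ge\E\Big[\sum_\delta\frac{t_\delta}{2B}\cdot\frac\delta4\Big]=\frac{\tau\Lambda}8=8\varepsilon .$$

\emph{Information from one scenario.} Condition on $\kappa=k$, subtract $\gamma_k\mathbf e_1$ from the inner samples and identify them with the unit increments of $W$. In model $i$, the first $n$ of them have the density
$$\mathcal L^i_n=\frac1{2B}\sum_\delta\big(1+Z^\delta_n+i\,t_\delta(Z^\delta_n-1)\big)$$
with respect to $\Pb_\star$. Note that $\mathcal L^0_n\ge1/2$ and $\mathcal L^1_n/\mathcal L^0_n\in[1/2,3/2]$. Let $T$ be a bounded stopping time for the samples. We use $-\log y\le1-y+(y-1)^2$ for $y\ge1/2$, and then the Cauchy-Schwarz inequality:
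$$\E_0\Big[\log\frac{\mathcal L^0_T}{\mathcal L^1_T}\Big]\le\E_\star\Big[\frac{(\mathcal L^1_T-\mathcal L^0_T)^2}{\mathcal L^0_T}\Big]\le\sum_\delta\frac{t_\delta^2}{2B}\E_\star\Big[\frac{(Z^\delta_T-1)^2}{1+Z^\delta_T}\Big]\le\tau^2\sum_\delta\delta^{-2}\E_\star\big[(\sqrt{Z^\delta_T}-1)^2\big].$$
The values of $\delta$ are geometric, so $\sum_\delta\min(\delta^{-2},\delta^2y^2)\le Cy$ for $y\ge0$. Lemma~\ref{lem_info} and $\E_\star[T]\le2\E_0[T]$ then give
\begin{equation}\label{one_scen}
\E_0\big[\log(\mathcal L^0_T/\mathcal L^1_T)\big]\le C\tau^2\,\E_0[T]/\lambda .
\end{equation}

\emph{Conclusion.} Consider a method with MSE at most $\varepsilon^2$ and expected cost at most $N$ in both models. Abort it before its cost exceeds $8N$. We may draw in advance $\lfloor8N\rfloor$ independent scenarios with their inner samples. Let $T_j$ be the number of samples that the method reads in scenario $j$.

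Consider the record made of the random seed, all the variables $\kappa$ and the samples read. Each query is a function of the seed and of earlier answers. Hence the likelihood ratio of the record is the product over $j$ of the ratios $\mathcal L^0_{T_j}/\mathcal L^1_{T_j}$ of the scenarios. Given the seed, the variables $\kappa$ and all samples of the other scenarios, $T_j$ is a bounded stopping time for scenario $j$. Summing~\eqref{one_scen}, we bound the Kullback-Leibler divergence between the two laws of the record by $C\tau^2N/\lambda$.

Now take the event that the method is not aborted and returns a value below $(I_0+I_1)/2$. By the Markov and Chebyshev inequalities, its probability is at least $1-1/8-1/16$ in model $0$ and at most $1/16$ in model $1$. By Pinsker's inequality, the divergence is at least $1$. Therefore $N\ge c\lambda/\tau^2\ge c\lambda\Lambda_F(\varepsilon)^2\varepsilon^{-2}$.
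\end{proof}

\section{Consequences for the SCR with the standard formula}\label{Sec_SCR}

The interest rate module considered in~\cite{ACI} is the case $P=3$, where $Y^1$ and $Y^2$ are the losses under the two rate shocks and $Y^3=0$. The experiments of~\cite{ACI} show that the choice of $\eta$ affects the observed convergence. The estimator of Theorem~\ref{thm_free} removes this choice: with $\alpha=1$, it has the cost $O(\varepsilon^{-2})$ whenever some $\eta>0$ is admissible. Under a variance bound, Proposition~\ref{prop_ties} also covers portfolios whose worst shock has exactly no effect on a set of scenarios of positive probability. For a long list of stress tests, Theorem~\ref{thm_opt} shows that the required number of simulated vectors grows like $\log P$.

These results concern orders of magnitude. The constants of Subsection~\ref{Subsec_adapt} were chosen to keep the proofs short and are large, and we have not run numerical experiments.

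\appendix
\section{Technical proofs for Theorems~\ref{thm_free}, \ref{thm_adapt} and~\ref{thm_opt}}\label{App}

In Appendices~\ref{App_prelim} and~\ref{App_adapt}, all probabilities and expectations are conditional on $X$.

\subsection{Preliminary results}\label{App_prelim}

\begin{proof}[Proof of~\eqref{mom}]
Let $t>0$ be such that $y=\sigma^24^{-l}t^{-2}\le1$. A given coordinate of a given average has an error larger than $t$ with probability at most $y/32$. The median can have such an error only if $\lambda+2$ averages do. Hence
$$\Pb(d_l>t)\le P\,4^{\lambda+2}(y/32)^{\lambda+2}\le(ey/8)^\lambda y^2/64\le y^3/128 .$$
Integrating in $t$ gives the first bound. Taking $t=1$ and $y\le1/4$ gives the second one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_tele}]
Given all indices and weights, $\widehat D_l$ is independent of $U$, has mean $\Delta^{a_{l-1}}-\Delta^{a_l}$ and has variance at most $4\sigma^2n_l^{-1}\one_{a_l\ne a_{l-1}}$. The expectation of~\eqref{def_xi} thus telescopes. For $k\le l$, integrating $\one_{U\le w_k}\one_{U\le w_l}/(w_kw_l)$ in $U$ gives $1/w_k\le2^{k-l}/\sqrt{w_kw_l}$. Therefore
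$$\E\Big[\Big(\sum_{l=1}^L\frac{\one_{U\le w_l}}{w_l}\widehat D_l\Big)^2\Big]\le\E\Big[\sum_{k,l=1}^L2^{-|k-l|}\frac{|\widehat D_k|}{\sqrt{w_k}}\frac{|\widehat D_l|}{\sqrt{w_l}}\Big]\le3\sum_{l=1}^L\E\Big[\frac{\widehat D_l^2}{w_l}\Big].$$
Together with $\E[(Y_0^{a_0}-M_X)^2]\le\sigma^2+4\E[d_0^2]\le C\sigma^2$, this proves~\eqref{second_mom} for finite $L$. Since $\xi_L\to\xi_\infty$ almost surely, the statements for $L=\infty$ follow from Fatou's lemma and uniform integrability.
\end{proof}

\subsection{Adaptive multilevel estimator}\label{App_adapt}

For $m\ge0$, we define
$$\Psi_m=\log\sum_{p=1}^Pe^{-\beta_m\Delta^p}\in[0,\lambda],\qquad\nu_m(p)=e^{-\beta_m\Delta^p-\Psi_m}.$$
One may think of $e^{\Psi_m}$ as the number of indices that still look optimal at level $m$. The decrements $H_m=\Psi_{m-1}-\Psi_m$, $m\ge1$, are nonnegative and their sum is at most $\lambda$. Since $\beta_{m-1}=\beta_m/2$, Markov's inequality gives
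\begin{equation}\label{gibbs_tail}
\nu_m(\{p:\beta_m\Delta^p>t\})\le e^{H_m-t/2}.
\end{equation}
For $l\ge1$, let $j_l$ be the least $j\ge0$ with $H_{l+j}\le4^j$, and let $r_l=2^{j_l}$. We have $j_l\le\bar\jmath$, and so $1\le r_l\le2\sqrt\lambda$. Since $r_l^2-1=3\sum_{j<j_l}4^j$,
\begin{equation}\label{sum_r}
\sum_{l\ge1}(r_l^2-1)\le3\sum_{m\ge1}\sum_{j\ge0}4^j\one_{4^j<H_m}\le4\sum_{m\ge1}H_m\le4\lambda .
\end{equation}

\begin{lemma}\label{lem_chall}
The challenger $b_l$ is independent of the earlier levels and satisfies:
\begin{itemize}
\item[(i)] $\Pb(\beta_l\Delta^{b_l}>280r_l)\le0.003$,
\item[(ii)] $\Pb(b_l=p)\ge e^{-6-\Psi_l}$ for every $p$ such that $\beta_l\Delta^p\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
Steps 1 and 2 use nothing from the earlier levels, which gives the independence. We condition on the vector $\widetilde E_l$ of Step~1 and assume $d_l\le1$, which fails with probability at most $10^{-3}$. Then $\E[(Y^p-\widetilde E^p_l)^2]\le2$.

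Fix $j$, and set $\zeta_p=\log Q^j_p-\beta_{l+j}E^p_X$ and $\nu=\nu_{l+j}$. We have $e^{\pm\psi(z)}\le1\pm z+z^2$ for all real $z$. Since $n_l2^j/\beta_l=\beta_{l+j}$ and $n_l(2^j/\beta_l)^2=4^j$, we obtain
\begin{equation}\label{expmom}
\E[e^{\pm\zeta_p}]\le e^{2\cdot4^j}.
\end{equation}
The index $b^j$ is drawn from the random law $\pi(p)=\nu(p)e^{\zeta_p}/\sum_q\nu(q)e^{\zeta_q}$. For a set $S$ of indices, the Cauchy-Schwarz inequality gives $\pi(S)\le\big(\sum_{p\in S}\nu(p)e^{\zeta_p}\big)\big(\sum_q\nu(q)e^{-\zeta_q}\big)$. Applying it once more, we get
$$\Pb(b^j\in S)\le\E\big[\sqrt{\pi(S)}\big]\le e^{2\cdot4^j}\sqrt{\nu(S)}.$$
We take $j=j_l$ and use~\eqref{gibbs_tail} with $m=l+j$ and $t=40\cdot4^j$. This yields
\begin{equation}\label{cand1}
\Pb(\beta_l\Delta^{b^{j_l}}>40r_l)\le e^{-7.5}\le10^{-3}.
\end{equation}
For $j=0$, Jensen's inequality and~\eqref{expmom} give
\begin{equation}\label{cand2}
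\Pb(b^0=p)\ge\nu_l(p)\exp\Big(\E[\zeta_p]-\log\E\sum_q\nu_l(q)e^{\zeta_q}\Big)\ge e^{-4}\nu_l(p).
\end{equation}

Given the candidates, we have $\beta_l|\bar Y^{b^j}-E_X^{b^j}|\le40\cdot2^j$ for all $j$, except with probability at most $\sum_j4^{-j}/1600\le10^{-3}$. On this event, the definition of $\hat\jmath$ implies
$$\beta_l\Delta^{b_l}+160\cdot2^{\hat\jmath}\le\beta_l\Delta^{b^j}+240\cdot2^j\qquad\text{for all }j\le\bar\jmath .$$
The choice $j=j_l$ and~\eqref{cand1} prove (i). If $b^0=p$ and $\beta_l\Delta^p\le1$, the choice $j=0$ gives $160\cdot2^{\hat\jmath}\le241$, so that $\hat\jmath=0$ and $b_l=p$. As $\nu_l(p)\ge e^{-1-\Psi_l}$, (ii) follows from~\eqref{cand2}.
\end{proof}

\begin{lemma}\label{lem_count}
We have $\sum_{l\ge1}\Pb(x_l>1)\le C\lambda$.
\end{lemma}
\begin{proof}
Fix $n$ and cut $\{1,\dots,n\}$ into at most $\lambda+1$ intervals on which $\lfloor\Psi_l\rfloor$ is constant. Since $\sum_l\rho_l\le C\lambda$, it is enough to prove that, on each such interval $\{u,\dots,v\}$,
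\begin{equation}\label{epoch}
\sum_{l=u}^v\Pb(x_l>1)\le5+C\Big(1+\sum_{l=u}^v\rho_l\Big).
\end{equation}
We may assume $v\ge u+5$. Then $H_v\le1$, and by~\eqref{gibbs_tail} the set $S=\{p:\beta_v\Delta^p\le4\}$ satisfies $\nu_v(S)\ge1/2$. Thus $|S|\ge e^{\Psi_v}/2$. For $u\le l\le v-2$, every $p\in S$ satisfies $\beta_l\Delta^p\le1$, and Lemma~\ref{lem_chall}(ii) gives $\Pb(b_l\in S)\ge e^{-8}$.

Call such a level an \emph{entry} if $a_{l-1}\notin S$ and $a_l\in S$, and an \emph{exit} if $a_{l-1}\in S$ and $a_l\notin S$. If $a_{l-1}\in S$, then $g_l\le1$. By~\eqref{duel}, level $l$ is an exit with probability at most $\rho_l$. Entries and exits alternate, so the expected number of entries is at most $1+\sum_{l=u}^v\rho_l$.

Let $u\le l\le v-5$ and condition on a value of $a_{l-1}$ such that $x_l>1$. Then $a_{l-1}\notin S$. With probability at least $e^{-32}$, the four challengers $b_l,\dots,b_{l+3}$ belong to $S$. In that case, the first of these four duels to be won is an entry. If the first three are lost, then $x_{l+3}>8$ and $g_{l+3}>7$, and the fourth is won with probability at least $24/25$ by~\eqref{duel}. Therefore
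$$e^{-33}\,\Pb(x_l>1)\le\sum_{i=0}^3\Pb(\text{level }l+i\text{ is an entry}).$$
Summing over $l$ gives~\eqref{epoch}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_select}]
Let $g_l^-=\max(-g_l,0)$ and $h_l=(g_l^-)^2\one_{A_l}$. From $x_{l+1}=2(x_l-g_l\one_{A_l})$ and~\eqref{duel}, we have
\begin{equation}\label{harm}
x_{l+1}^2\le8x_l^2+8h_l,\qquad\E[h_l|a_{l-1},b_l]\le\frac{\rho_l\one_{g_l<0}}{(2+g_l^-)^{4}}\le\frac{\rho_l}{16}.
\end{equation}
Let $G_l=A_l\cap\{\beta_l\Delta^{b_l}\le280r_l\}$. On $\{x_l\ge302r_l\}$, Lemma~\ref{lem_chall}(i) and~\eqref{duel} give $\Pb(G_l^c|a_{l-1})\le0.003+1/400\le1/128$. Hence, on this event,
\begin{equation}\label{drift0}
\E[x_{l+1}^2|a_{l-1}]\le\E[x_{l+1}^2\one_{G_l}|a_{l-1}]+x_l^2/16+1 .
\end{equation}
On $G_l$ we have $x_{l+1}\le560r_l$. Using~\eqref{harm} directly when $x_l<302r_l$, we get in all cases
\begin{equation}\label{drift}
\E[x_{l+1}^2|a_{l-1}]\le x_l^2/16+Cr_l^2 .
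\end{equation}
By~\eqref{mom}, $\E[x_1^2]\le16\lambda\E[d_0^2]\le C\lambda$. Since $r_l^2\le4\lambda$, it follows that $\sup_l\E[x_l^2]\le C\lambda$.

Now let $k=l-\ell^+_X\ge10$. Every nonzero $\beta_l\Delta^p$ is then at least $2^k\sqrt\lambda\ge512r_l$. If $x_l>0$, then~\eqref{drift0} applies and $x_{l+1}=0$ on $G_l$, so that $\E[x_{l+1}^2|a_{l-1}]\le x_l^2/8$. If $x_l=0$, then $g_l^-$ is either zero or at least $2^k$, and~\eqref{harm} gives $\E[x_{l+1}^2|a_{l-1}]\le8\cdot16^{-k}$. Thus
$$8^{k+1}\E[x_{l+1}^2]\le8^k\E[x_l^2]+64\cdot2^{-k},$$
which proves the second claim of the lemma.

For the first claim, suppose that $x_l\le1$ and $x_{l+1}>4$. Then $A_l$ holds and $g_l^-\ge x_{l+1}/2-1\ge x_{l+1}/4$, so that $x_{l+1}^2\le16h_l$. We use this on $\{x_l\le1\}$ and~\eqref{drift} on $\{x_l>1\}$ to obtain
$$z_{l+1}\le16\,\Pb(x_{l+1}>1)+\rho_l+z_l/16+C\,\Pb(x_l>1)+C(r_l^2-1).$$
We sum over $l\le n$ and absorb the terms $z_l/16$ in the left-hand side. The claim follows from $z_1\le C\lambda$, Lemma~\ref{lem_count} and~\eqref{sum_r}, by letting $n\to\infty$.
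\end{proof}

\subsection{Information bound}\label{App_info}

\begin{proof}[Proof of Lemma~\ref{lem_info}]
We drop the symbols $\star$ and $\delta$ from $\E_\star$, $\Pb_\star$ and $Z^\delta$. Let $R_t=\delta\|W_t\|_\infty$, and define
$$T'=T\wedge\frac\lambda{\delta^2}\wedge\inf\Big\{t:R_t=\frac{\log P}8\Big\},\qquad R^*=\sup_{t\le T'}R_t,\qquad\theta=\E[(\delta^2T'/\lambda)^2].$$
It suffices to bound $\E[(\sqrt{Z_T}-1)^2]$ by $C\theta$.

We start with a Burkholder-type inequality, proved in the usual way. Let $r=2\lambda+2$ and $f(x)=\|x\|_r^4$, which is of class $C^2$. Since $r\ge4$, we have $\partial_p^2f(x)\le4r\|x\|_r^{4-r}x_p^{r-2}$. By H\"older's inequality, the Laplacian of $f$ is at most $4rP^{2/r}\|x\|_r^2\le4er\|x\|_r^2$. With $W^*=\sup_{t\le T'}\|W_t\|_r$, Doob's inequality and It\^o's formula give
$$\E[(W^*)^4]\le C\,\E[f(W_{T'})]\le C\lambda\,\E[T'(W^*)^2]\le C\lambda\sqrt{\E[(T')^2]\,\E[(W^*)^4]}.$$
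The left-hand side is finite because $T'$ is bounded. As $R^*\le\delta W^*$, we get
\begin{equation}\label{bdg}
\E[(R^*)^4]\le C\lambda^4\theta .
\end{equation}
On $\{T'<T\}$, either $\delta^2T'=\lambda$ or $R^*\ge\lambda/16$. Hence $\Pb(T'<T)\le C\theta$.

Next, $dZ_t=\delta Z_t(\pi_t-\mathbf u)\cdot dW_t$, where $\pi_t$ is the probability vector proportional to $(e^{\delta W^p_t})_p$. The coordinates of $P\pi_t$ lie in $[e^{-2R_t},e^{2R_t}]$. For $t\le T'$, this gives
$$|\pi_t-\mathbf u|^2\le(e^{2R_t}-1)^2/P\le4R_t^2e^{4R_t}/P\le4R_t^2/\sqrt P .$$
We use $\E[Z_{T'}]=1$, the inequality $2(1-\sqrt z)\le-\log z$ and~\eqref{bdg} to obtain
$$\E[(\sqrt{Z_{T'}}-1)^2]\le\E[-\log Z_{T'}]=\frac{\delta^2}2\E\int_0^{T'}|\pi_t-\mathbf u|^2dt\le\frac2{\sqrt P}\E[\delta^2T'(R^*)^2]\le\frac{C\lambda^3}{\sqrt P}\theta\le C\theta .$$
Finally, on $\{T'<T\}$, the conditional expectation of $(\sqrt{Z_T}-1)^2$ given the past at time $T'$ is at most $Z_{T'}+1\le2(\sqrt{Z_{T'}}-1)^2+3$. Therefore
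$$\E[(\sqrt{Z_T}-1)^2]\le2\E[(\sqrt{Z_{T'}}-1)^2]+3\Pb(T'<T)\le C\theta,$$
which is the claim.
\end{proof}

\end{document}
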